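# Wasserstein projection distance for distributional fairness testing of regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein projection test measures how far the data must be moved for a model to become fair. For regression models, its null limit is known for criteria that compare expectations. This paper derives the limit for criteria that compare entire distributions, such as statistical parity and error parity. Although these criteria impose infinitely many constraints, the statistic has order $1/N$ in every feature dimension. Its rescaled limit is the integral of a squared Brownian bridge, with a weight determined by the gradient of the model on its level sets. The result holds for every piecewise analytic regressor, including ReLU networks, when the data have densities bounded above and below on a bounded subanalytic domain. We also obtain exact limits for criteria with a tolerance and, for error parity of Lipschitz regressors, a necessary and sufficient condition for convergence. Smoothness alone is not enough: for some $C^\infty$ regressors on $\mathbb R^m$, $m\ge3$, the statistic is almost as large as $N^{-2/m}$ along a subsequence.

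## 1 Introduction

A regression model can give two groups the same average prediction while treating them very differently, for instance by giving most of its extreme scores to one group. Statistical parity and error parity exclude this by requiring equal distributions of predictions or errors. Li, Park and Dao Duc (2025) divided regression fairness criteria into expectation-based and distribution-based classes, and studied the squared Wasserstein distance $\mathcal T$ from a sample of size $N$ to the set of fair distributions. Their main results (Theorems 4.3 and 4.4) concern the first class and regressors with a locally Lipschitz gradient. They give the limit $\theta\chi_1^2$ for $N\mathcal T$ under an exact criterion, and a stochastic upper bound under a tolerance.

In this work, we extend that limit theorem to the second class. Let $S=h(Z)$ be the prediction or error of an observation $Z$, and let $p_0,p_1$ be the group probabilities. When $S$ has the same distribution function $F$ and density $f$ in both groups, our result reads

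$$
N\mathcal T\ \xrightarrow{d}\ \int\frac{B(F(t))^2}{f(t)\,\{p_1w_0(t)+p_0w_1(t)\}}\,dt,
\qquad w_a(t)=\mathbb E\big[\|\nabla h(Z)\|_*^2\mid S=t,\,A=a\big],
$$

where $B$ is a Brownian bridge. We make three contributions. (1) We prove an asymptotic upper bound for every criterion that depends on the difference of the two distribution functions, and show that it is the exact limit for expectation-based and distribution-based criteria, with or without a tolerance. The law $\theta\chi_1^2$ is the case of a single constraint. (2) We verify the hypotheses for all piecewise analytic regressors, allowing kinks, critical points and flat regions. (3) We show how the $1/N$ rate fails outside these hypotheses.

## 2 Background and related works

### 2.1 Notation

Let $\mathcal R$ be a regressor, $X$ the features, $Y$ the label, and $A\in\{0,1\}$ the sensitive attribute. Their joint law is $\mathbb P$, and $p_a=\mathbb P(A=a)>0$. For a discrepancy function $d$, set

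$$Z=(X,Y)\in\mathbb R^m,\qquad h(x,y)=d(y,\mathcal R(x)),\qquad S=h(Z).$$

If $d$ ignores the label, we take $Z=X$. Throughout, $h$ is continuous. We write $\mathbb P_a$ and $\mathbb E_a$ for the law of $Z$ and the expectation in group $a$, and $F_a$ for the distribution function of $S$ in that group.

### 2.2 Wasserstein projection tests with finitely many constraints

Blanchet, Kang and Murthy (2019) developed the limit theory of projections onto moment constraints. Taskesen et al. (2021) and Si et al. (2021) applied it to classifiers, and Li et al. (2025) to regressors. Lin et al. (2024) obtained higher-order expansions for smooth moment functions. Chen et al. (2025) considered approximate strong demographic parity together with a utility constraint, and derived a stochastic upper bound from a dual problem with two multipliers.

Our lower bound on $\mathcal T$ uses the dual expansion of Blanchet et al. The main difficulty is the matching upper bound, which must satisfy a continuum of constraints exactly.

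### 2.3 Infinitely many constraints and transport on the line

The closest work is Si, Blanchet, Ghosh and Squillante (2020). They obtain the parametric rate and a limit theorem for infinite classes of test functions built from *linear* projections of the data. Here the test functions factor through a nonlinear map, whose gradient varies along level sets and may vanish.

A separate literature transports model outputs on the line instead of model inputs (del Barrio, Gordaliza and Loubes, 2019; Chzhen et al., 2020). On the line, finiteness of $\int F(1-F)/f$ characterizes the $1/N$ rate of the expected empirical quadratic cost (Bobkov and Ledoux, 2019). Brownian bridge limits for that cost are classical (del Barrio, Giné and Utzet, 2005; del Barrio et al., 2025, Theorem 2.3). Our problem reduces to this one when $h$ is linear.

## 3 Fairness criteria as constraints on distribution functions

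For a law $\mathbb Q$ of $(Z,A)$, let

$$\Delta^{\mathbb Q}(t)=\mathbb Q(h(Z)\le t\mid A=1)-\mathbb Q(h(Z)\le t\mid A=0),\qquad \Delta=\Delta^{\mathbb P}.$$

**Definition 3.1 (Comparison criterion).** A comparison criterion is a set $\mathcal D$ of functions on $\mathbb R$. Its set of fair distributions is $\mathcal F_{\mathcal R}=\{\mathbb Q:\Delta^{\mathbb Q}\in\mathcal D\}$.

**Examples:**

- *Exact distributional equivalence* is $\Delta^{\mathbb Q}=0$. It includes statistical parity ($h=\mathcal R$) and error parity (for example, $h=|y-\mathcal R(x)|$).
- *Distributional equivalence within a tolerance* includes the Kolmogorov–Smirnov criterion $\sup|\Delta^{\mathbb Q}|\le\varepsilon$ and the 1-Wasserstein criterion $\int|\Delta^{\mathbb Q}|\le\varepsilon$.
- *Exact expectation equivalence* is $\int\Delta^{\mathbb Q}=0$. Its relaxation is $|\int\Delta^{\mathbb Q}|\le\varepsilon$.

Bounded group loss does not compare groups, and we do not consider it.

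## 4 Wasserstein projection-based fairness testing for comparison criteria

This section defines the statistic, reduces it to a finite problem under exact distributional equivalence, and describes its asymptotic behavior. All proofs are in Appendix A.

### 4.1 Construction of the test statistic

Fix a norm $\|\cdot\|$ on $\mathbb R^m$ with dual norm $\|\cdot\|_*$. The cost of Li et al. corresponds to $\alpha\|x\|_2+\beta|y|$, and it forbids transport between groups. For an i.i.d. sample $(Z_i,A_i)_{i\le N}$, let $n_a$ be the group sizes, $\hat p_a=n_a/N$, and $\hat{\mathbb P}_a$ the empirical law of $Z$ in group $a$. The statistic for $\mathcal H_0:\mathbb P\in\mathcal F_{\mathcal R}$ is

$$\mathcal T=\inf_{\mathbb Q\in\mathcal F_{\mathcal R}}\ \sum_{a=0,1}\hat p_a\,W_2^2(\hat{\mathbb P}_a,\mathbb Q_a),$$

where $W_2^2$ is the optimal transport cost for $\|z-z'\|^2$. We set $\mathcal T=0$ if a group is empty. For an arbitrary $\mathcal D$, probabilities are understood as outer probabilities.

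### 4.2 Computation of the test statistic

Let $\rho(z,t)=\inf\{\|z-z'\|:h(z')=t\}$ be the distance from $z$ to a level set. The standard gluing argument for matching problems (Carlier and Ekeland, 2010) gives a linear program.

**Theorem 4.1 (Finite reformulation).** For exact distributional equivalence,

$$\mathcal T=\min_\pi\sum_{i:A_i=0}\ \sum_{k:A_k=1}\pi_{ik}\,\inf_t\{\hat p_0\rho(Z_i,t)^2+\hat p_1\rho(Z_k,t)^2\},$$

where $\pi\ge0$ has row sums $1/n_0$ and column sums $1/n_1$.

### 4.3 Derivation of an asymptotic upper bound and the limiting distribution

**Assumption 1.** The function $h$ is differentiable at $\mathbb P$-almost every point, and $L(z)=\sup_{0<\|w\|\le1}|h(z+w)-h(z)|/\|w\|$ satisfies $\mathbb EL(Z)^2<\infty$.

The second assumption splits each population into finitely many parts on which the value of $h$ can be adjusted at a controlled cost. Section 5 verifies it for concrete models. The decomposition is not needed to carry out the test.

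**Definition 4.1 (Strand).** A finite measure $\mu$ on $\mathbb R^m$, of mass $|\mu|>0$, is a *strand* if there are a nondegenerate interval $I$, a Borel function $U$, a continuous $\psi:I\to\mathbb R$ and a constant $\Lambda>0$ with the following properties.

- **(S1)** After finitely many points are removed, $I$ consists of open intervals on each of which $\psi$ is either constant (a *flat piece*) or $C^1$ with $\psi'>0$.
- **(S2)** For $\mu$-almost every $z$, we have $U(z)\in I$ and $\rho(z,\psi(u))\le\Lambda|u-U(z)|$ for all $u\in I$. In particular, $h(z)=\psi(U(z))$.
- **(S3)** Let $\lambda=U_\#\mu$, let $g$ be the density of its absolutely continuous part, and let $G(u)=\lambda((-\infty,u])/|\mu|$. Then $0<G<1$ in the interior of $I$, and $\int_I G(1-G)/g<\infty$.

Two strands *overlap* if their images under $h$ are not mutually singular.

**Assumption 2.** Each $\mathbb P_a$ is a finite sum of strands whose overlap graph is connected.

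To describe the limit, define a finite measure on $\mathbb R$ by

$$\mathcal M(E)=\sum_a p_a^{-1}\,\mathbb E_a\big[\|\nabla h(Z)\|_*^2\,\mathbf 1_{S\in E}\big],$$

and let $M$ be the density of its absolutely continuous part. Let $\mathbb H$ be the Hilbert space with $\|\Psi\|_{\mathbb H}^2=\int\Psi^2/M$, where $0/0=0$ and $c/0=\infty$ for $c>0$. With $\hat\Delta$ the empirical version of $\Delta$, and independent Brownian bridges $B_0,B_1$, set

$$\mathbb G_N=\sqrt N(\hat\Delta-\Delta),\qquad
\mathbb G=\frac{B_1\circ F_1}{\sqrt{p_1}}-\frac{B_0\circ F_0}{\sqrt{p_0}},\qquad
J=\int\frac{\operatorname{Var}\mathbb G(t)}{M(t)}\,dt .$$

Let $\mathcal V$ be the space of functions

$$V(t)=\mathbb E_1[s_1(S)\mathbf 1_{S\le t}]-\mathbb E_0[s_0(S)\mathbf 1_{S\le t}],\qquad s_a\text{ bounded},\quad \mathbb E_as_a(S)=0. \tag{1}$$

Each $|V|$ is bounded by a multiple of $\operatorname{Var}\mathbb G$, so $\mathcal V\subset\mathbb H$ if $J<\infty$. Call $V\in\mathcal V$ *feasible* if $\Delta+\delta V\in\mathcal D$ for all small $\delta>0$. Let $\mathcal K$ be the closure in $\mathbb H$ of the cone of feasible functions.

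**Theorem 4.2 (Asymptotic upper bound).** Under Assumptions 1 and 2, $J<\infty$ and $\mathbb G_N\xrightarrow{d}\mathbb G$ in $\mathbb H$. For every comparison criterion, under $\mathcal H_0$,

$$N\mathcal T\le\operatorname{dist}_{\mathbb H}^2(\mathbb G_N,\mathcal K)+o_P(1)\le\int\frac{\mathbb G_N^2}{M}+o_P(1).$$

The first inequality is sharp for the criteria of Section 3. For those involving unbounded functions of $S$, we use a further condition.

**Assumption 3.** The measure $\mathcal M$ is nonzero and absolutely continuous, $\mathbb ES^2<\infty$, and $|h(z+w)-h(z)|\le L_1(z)\|w\|+C\|w\|^2$ for all $w$, with $\mathbb EL_1(Z)^2<\infty$.

Some growth restriction is unavoidable for those criteria. If $\mathcal R(x)=x^3$, the means can be equalized by moving a mass of order $r^{-3}$ a distance $r\to\infty$, so $\mathcal T=0$.

**Theorem 4.3 (Limiting distribution).** Suppose that Assumptions 1 and 2 and $\mathcal H_0$ hold. In each case below,

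$$N\mathcal T=\operatorname{dist}_{\mathbb H}^2(\mathbb G_N,\mathcal K)+o_P(1)\ \xrightarrow{d}\ \operatorname{dist}_{\mathbb H}^2(\mathbb G,\mathcal K).$$

**(a) Exact distributional equivalence.** With $F=F_0=F_1$,

$$N\mathcal T\ \xrightarrow{d}\ \frac1{p_0p_1}\int\frac{B(F(t))^2}{M(t)}\,dt. \tag{2}$$

**(b) Kolmogorov–Smirnov tolerance $\varepsilon\ge0$.** The limit is

$$\int_{\{\Delta=\varepsilon\}}\frac{\max(\mathbb G,0)^2}{M}+\int_{\{\Delta=-\varepsilon\}}\frac{\min(\mathbb G,0)^2}{M}.$$

**(c) Seminorm tolerance.** The criterion is $D(\Delta^{\mathbb Q})\le\varepsilon$, where $\varepsilon>0$ and $D$ is a continuous seminorm on $L^1(\mathbb R)$. Here we also require Assumption 3, and $M>0$ almost everywhere on $\{\Delta\ne0\}$.

**(d) Exact expectation equivalence,** under Assumption 3. The limit is $(\int\mathbb G)^2/\int M$, which has law $\theta\chi_1^2$ with

$$\theta=\frac{\sum_ap_a^{-1}\operatorname{Var}(S\mid A=a)}{\sum_ap_a^{-1}\mathbb E_a\|\nabla h\|_*^2}.$$

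The limit in (d) is the known one, included for comparison. For the equal mean criterion with the Euclidean norm, $\theta$ is the coefficient of Li et al. Thus their limit is the squared component of $\mathbb G$ along the single vector $M\in\mathbb H$, whereas (2) is the squared norm of $\mathbb G$.

Part (c) covers the 1-Wasserstein criterion. For a tolerance on the difference of means, it gives the limit $\theta\max(\mathcal N(0,1),0)^2$ on the boundary of the null hypothesis.

The law in (2) can be estimated by subsampling (Politis and Romano, 1994), without computing gradients or densities.

**Corollary 4.4 (Calibration).** Consider exact distributional equivalence under Assumption 1. Let $N'\to\infty$ with $N'/N\to0$, and let $\alpha_0\in(0,1)$. Compute the statistic on all subsamples of size $N'$ and multiply by $N'$. Reject when $N\mathcal T$ exceeds the $(1-\alpha_0)$-quantile of these values.

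Under $\mathcal H_0$ and Assumption 2, with $S$ nonconstant, the rejection probability tends to $\alpha_0$. If $F_0\ne F_1$ and $\mathbb E\|Z\|^2<\infty$, it tends to one.

## 5 Regression models covered by the limit theorem

Call $h$ *piecewise analytic* if it is locally Lipschitz and its graph is subanalytic. Every finite composition of real analytic functions, maxima and minima has this property. Examples are linear and polynomial regression, support vector regression with polynomial or Gaussian kernels, and neural networks with ReLU, sigmoid or tanh activations. The absolute and squared errors of these models are also piecewise analytic.

**Theorem 5.1 (Piecewise analytic regressors).** Let $h$ be piecewise analytic. Suppose that each $\mathbb P_a$ is concentrated on a bounded, connected, open, subanalytic set, such as a box or a ball, where its density lies between two positive constants. Then Assumptions 1 and 2 hold. In particular, (2) holds under exact distributional equivalence in every dimension.

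The theorem places no condition on the critical points of $h$. The law of $S$ may have atoms, and the two groups may have different supports.

When $h$ can always be adjusted at a linear cost, the data need no density and we obtain a complete characterization.

**Theorem 5.2 (Necessary and sufficient condition).** Let $h$ be Lipschitz and differentiable $\mathbb P$-almost everywhere, with $\rho(z,t)\le\Lambda|h(z)-t|$ for all $z$ and all $t\in h(\mathbb R^m)$. Consider exact distributional equivalence under $\mathcal H_0$, with $S$ nonconstant. Let $f$ be the density of the absolutely continuous part of $F$.

If $\int F(1-F)/f<\infty$, then (2) holds. Otherwise $N\mathcal T\to\infty$ in probability.

The condition on $\rho$ holds for statistical parity of a nonconstant linear regressor. It also holds for the signed or absolute error of any Lipschitz regressor, because the label can be moved. Squared error parity has the same fair set, and hence the same statistic, as absolute error parity.

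## 6 Failure of the parametric rate

**Theorem 6.1 (Divergence).** Consider exact distributional equivalence under $\mathcal H_0$ and Assumption 1. If $J=\infty$, then $N\mathcal T\to\infty$ in probability.

One might hope that smoothness and $J<\infty$ could replace Assumption 2. They cannot.

**Theorem 6.2 (Smoothness does not suffice).** Let $m\ge3$ and $p_0=p_1=1/2$. Let $X$ be uniform on $[0,1]^m$ and independent of $A$, and use the Euclidean norm. For every positive sequence $\eta_N\to0$, there is a compactly supported $C^\infty$ regressor with $J<\infty$ whose statistical parity statistic satisfies

$$\mathcal T/(\eta_NN^{-2/m})\to\infty$$

in probability along a subsequence.

The exponent is the worst possible, since transporting both groups to the uniform law costs $O_P(N^{-2/m})$ (del Barrio et al., 2025, Theorem 1.1).

## 7 Conclusion

We extended the limit theory of the Wasserstein projection test from equality of group means to equality of group distributions, and to relaxations of both. In each case the limit is the squared distance from one Gaussian process to a cone determined by the criterion. For piecewise analytic regressors, the feature dimension does not affect the rate.

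Our results are asymptotic, and they concern a fixed continuous regressor with scalar output. Finite-sample error bounds and criteria that condition on a continuous label are natural next questions.

# Appendices

## A Proofs

In proving the limit theorems, we condition on the attributes. The group sizes are then deterministic, with $\hat p_a\to p_a$. For a finite signed measure $\nu$ on $\mathbb R$, write $[\nu](t)=\nu((-\infty,t])$. For a weight $g$, write $\|\Phi\|_g^2=\int\Phi^2/g$.

**Proof for Theorem 4.1.** Given a fair $\mathbb Q$, glue the two transport plans along the common law of $h$. This gives a coupling $\pi$ of the groups in which paired observations go to the same level set. Hence $\mathcal T$ is at least the stated minimum. Conversely, given $\pi$, send mass $\pi_{ik}$ from each of $Z_i$ and $Z_k$ to its nearest point on a nearly optimal common level set. The resulting law is fair. ∎

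To prove Theorem 4.2, we find the cost of a small change within one strand and then distribute the required change among the strands. We need four lemmas.

**Lemma A.1 (Finite nets).** Let $\Psi_N$ be tight in a metric space. Let $f$ and $(f_i)$ be continuous functions with $\inf_if_i\le f$. If $X_N\le f_i(\Psi_N)+o_P(1)$ for each $i$, then $X_N\le f(\Psi_N)+o_P(1)$.

*Proof.* For $\eta>0$, finitely many of the open sets $\{f_i<f+\eta\}$ cover any given compact set. ∎

The next lemma is Proposition 1.4 of Jourdain (2012). We repeat his argument to allow a singular part.

**Lemma A.2 (Transport on the line).** Let $\lambda,\lambda'$ have equal finite mass and finite second moments. If $g$ is the density of the absolutely continuous part of $\lambda$, then $W_2(\lambda,\lambda')\le2\|[\lambda-\lambda']\|_g$.

*Proof.* By scaling, take the mass to be one. Set $F=[\lambda]$ and $H=[\lambda']$, and assume the right side is finite. Then $F=H$ almost everywhere on $\{F\in\{0,1\}\}$. Put $k=0$ on that set, and $k(t)=H^{-1}(F(t))-t$ elsewhere.

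Let $(X,X')$ be the quantile coupling. For almost every $t$ between $X$ and $X'$, monotonicity gives $|X'-t|\le|k(t)|$. The probability that $t$ lies between them is $|F(t)-H(t)|$ for almost every $t$. Since $(X-X')^2$ is twice the integral of $|X'-t|$ over this interval,

$$W_2^2\le2\int|k|\,|F-H|\le2\Big(\int k^2g\Big)^{1/2}\|F-H\|_g .$$

When $X$ is not an atom of $\lambda$, we have $k(X)=X'-X$. Thus $\int k^2g\le W_2^2$, and the claim follows. ∎

Now let $\mathbb P_a=\sum_j\mu_j$ as in Assumption 2. Independently assign each observation of group $a$ to strand $j$ with probability $(d\mu_j/d\mathbb P_a)(Z_i)$. Let $\hat\mu_j$ give mass $1/n_a$ to each observation so assigned, and put $\hat\lambda_j=(U_j)_\#\hat\mu_j$.

Fix a strand in group $a$ and drop its index. Define its *speed* by $v=\|\nabla h\|_*/\psi'(U)$ when $U$ lies in an increasing piece, and by $v=1/\Lambda$ otherwise. For $\mu$-almost every $z$,

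$$v(z)\ge\frac1\Lambda,\qquad \limsup_{u\to U(z)}\frac{\rho(z,\psi(u))}{|u-U(z)|}\le\frac1{v(z)}. \tag{3}$$

Indeed, on an increasing piece, differentiability and (S2) give $|\psi(u)-\psi(U)|\le(\|\nabla h\|_*+o(1))\Lambda|u-U|$. This proves the first inequality. For the second, move along a unit vector attaining $\|\nabla h\|_*$ and apply the intermediate value theorem. Off the increasing pieces, (3) follows from (S2).

Set

$$\sigma(u)=p_a^{-1}g(u)\,\mathbb E_\mu[v^2\mid U=u].$$

By Assumption 1 and (3), $g/\Lambda^2\le\sigma<\infty$ almost everywhere. By (S3), $1/g$ is locally integrable in the interior of $I$. The measure $\lambda$ has a finite second moment, because

$$|\mu|^{-1}\!\int|u-u'|\,\lambda(du')=\int|\mathbf 1_{u\le\cdot}-G|\le|\mu|^{1/2}\|\mathbf 1_{u\le\cdot}-G\|_g,$$

and the right side is in $L^2(\lambda)$ by (S3).

**Lemma A.3 (Cost within a strand).** Let $\lambda_N=(1+N^{-1/2}r_N)\lambda$ have the same mass as $\hat\lambda$, where $r_N$ is random and $\sup|r_N|=O_P(1)$. Suppose that $\Phi_N=\sqrt N[\hat\lambda-\lambda_N]$ is tight for $\|\cdot\|_g$. Let

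$$C_N=\inf_\pi\ N\hat p_a\int\rho(z,\psi(u))^2\,d\pi(z,u),$$

over couplings of $\hat\mu$ and $\lambda_N$. Then $C_N\le\|\Phi_N\|_\sigma^2+o_P(1)$.

*Proof.* We work on the event $\lambda_N\ge\lambda/2$, whose probability tends to one. Fix $\eta\in(0,1)$. Let compact intervals $K_l$ increase to the interior of $I$, and let the Lebesgue null set $E$ carry the singular part of $\lambda$. Let $\Omega_l$ consist of the points $z$ such that $U(z)\in K_l\setminus E$, $g(U(z))\le l$, and

$$\rho(z,\psi(u))\le(1+\eta)\,|u-U(z)|/v(z)\quad\text{for }u\in I,\ |u-U(z)|<1/l. \tag{4}$$

By (3), these sets increase to $\{U\notin E\}$ up to a $\mu$-null set.

*Step 1: a first displacement.* Let $\xi(z)$ take finitely many values and vanish outside some $\Omega_l$. Move each atom $U(Z_i)$ of $\hat\lambda$ by $\xi(Z_i)/\sqrt N$, and call the result $\hat\lambda^\xi$. We claim that

$$\big\|\sqrt N[\hat\lambda-\hat\lambda^\xi]-b_\xi\big\|_g=o_P(1),\qquad b_\xi(u)=g(u)\,\mathbb E_\mu[\xi\mid U=u]. \tag{5}$$

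For each nonzero value $x$ of $\xi$, the image under $U$ of $\mu|_{\{\xi=x\}}$ has a density $g_x\le l$. The expectation of $\sqrt N[\hat\lambda-\hat\lambda^\xi](u)$ is

$$\sum_x\sqrt N\int_{u-x/\sqrt N}^{u}g_x .$$

This is uniformly bounded, and it converges almost everywhere to $\sum_xxg_x=b_\xi$ by Lebesgue differentiation. The variance is $O(N^{-1/2})$ uniformly in $u$, since an observation crosses $u$ with probability $O(N^{-1/2})$. For large $N$, all these functions vanish outside a fixed compact interval on which $1/g$ is integrable. Dominated convergence proves (5).

*Step 2: an exact correction.* Transport $\hat\lambda^\xi$ optimally to $\lambda_N$, and denote this further displacement by $e$. By Lemma A.2 and (5),

$$\Big(N\int e^2\,d\pi\Big)^{1/2}\le\sqrt8\,\|\Phi_N-b_\xi\|_g+o_P(1).$$

The final position is $u=U+\xi/\sqrt N+e\in I$. Once $\sup|\xi|/\sqrt N<1/(2l)$,

$$\rho(z,\psi(u))\le\frac{(1+\eta)|\xi|}{\sqrt N\,v}+2\Lambda|e|.$$

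If $\xi\neq0$ and $|e|\le1/(2l)$, this follows from (4) and $1/v\le\Lambda$. Otherwise $|u-U|\le2|e|$, and it follows from (S2). Minkowski's inequality and the law of large numbers now give

$$C_N^{1/2}\le(1+\eta)\Big(p_a\int\frac{\xi^2}{v^2}\,d\mu\Big)^{1/2}+6\Lambda\|\Phi_N-b_\xi\|_g+o_P(1). \tag{6}$$

*Step 3: optimization.* Given $\Phi$ with $\|\Phi\|_g<\infty$, put

$$\xi^*=\mathbf 1_{U\notin E}\,\frac{v^2\,\Phi(U)}{p_a\,\sigma(U)} .$$

Then $b_{\xi^*}=\Phi$ and $p_a\int(\xi^*/v)^2d\mu=\|\Phi\|_\sigma^2$. Approximate $\xi^*$ almost everywhere by functions $\xi$ as in Step 1, each lying between $0$ and $\xi^*$. The sign of $\xi^*$ depends only on $U$, so $|b_\xi|\le|\Phi|$. Dominated convergence gives $\|b_\xi-\Phi\|_g\to0$.

At each $\Phi$, the infimum over $\xi$ and $\eta$ of the bound in (6) is therefore at most $\|\Phi\|_\sigma$. This norm is continuous for $\|\cdot\|_g$, so Lemma A.1 applies. ∎

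From now on, $j$ ranges over the strands of both groups. Set $\varsigma_j=1$ in group 1 and $\varsigma_j=-1$ in group 0. Let $\nu_j=h_\#\mu_j$, let $f_j$ be the density of its absolutely continuous part, and let $T_j$ be the interior of $\psi_j(I_j)$.

All but finitely many $t\in T_j$ have a unique preimage $u$, lying in an increasing piece. Define $M_j(t)=\psi_j'(u)\sigma_j(u)$ there, and $M_j=0$ off $T_j$. Changing variables gives

$$M=\sum_jM_j\quad\text{a.e.},\qquad \frac{dt}{M_j(t)}=\frac{du}{\sigma_j(u)}\quad\text{on increasing pieces}. \tag{7}$$

Flat pieces and exceptional points contribute only atoms to $\mathcal M$. On $T_j$, the density $f_j$ is positive almost everywhere and $1/M_j$ is locally integrable.

Let $\mathcal E$ be the Hilbert space of families $\Phi=(\Phi_j)$ with $\|\Phi\|_{\mathcal E}^2=\sum_j\|\Phi_j\|_{\sigma_j}^2$. Define

$$\mathsf S\Phi=\sum_j\varsigma_j\,\mathbf 1_{T_j}\,\Phi_j\circ\psi_j^{-1}.$$

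By (7) and Cauchy–Schwarz, $\|\mathsf S\Phi\|_{\mathbb H}\le\|\Phi\|_{\mathcal E}$. Every $\Psi\in\mathbb H$ has a preimage of the same norm: take $\Phi_j=\varsigma_j(\Psi M_j/M)\circ\psi_j$ on increasing pieces, and zero on flat pieces. This is the rule that parallel conductances add. Consequently,

$$\operatorname{dist}_{\mathcal E}(\Phi,\ker\mathsf S)=\|\mathsf S\Phi\|_{\mathbb H}. \tag{8}$$

Let $\mathcal E_0$ consist of the families $([r_j\lambda_j])_j$ with $r_j$ bounded and $\int r_j\,d\lambda_j=0$. Their components are bounded by multiples of $G_j(1-G_j)$, so they have finite $\|\cdot\|_{g_j}$-norms.

We will also use the following approximation. Let $f$ be integrable, positive almost everywhere on an open interval $O$, and zero elsewhere. An *$f$-bump* is a function $\chi\circ[f\,dt]$ with $\chi\in C_c^1((0,\int f))$. It equals $[rf\,dt]$ for a bounded $r$ with $\int rf=0$. Since $[f\,dt]$ is a homeomorphism on $O$, every $\phi\in C_c(O)$ is a uniform limit of $f$-bumps. These can be supported in any neighborhood of its support, and chosen nonnegative if $\phi\ge0$. In particular, $f$-bumps are dense in $L^2(O,\omega\,dt)$ for every locally integrable weight $\omega$.

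**Lemma A.4 (Redistribution among strands).** The space $\mathcal E_0\cap\ker\mathsf S$ is dense in $\ker\mathsf S$.

*Proof.* Denote its closure by $\mathcal W$. Using $g_j$-bumps, we see that $\mathcal W$ contains every element supported on flat pieces. We may therefore disregard flat pieces, and describe an element of $\ker\mathsf S$ by the functions $\phi_j=\varsigma_j\mathbf 1_{T_j}\Phi_j\circ\psi_j^{-1}$, whose sum is zero.

Partition $\{M>0\}$ according to the first index $k$ that maximizes $M_k$. On the part with index $k$, the element is a sum over $j\neq k$ of pairs, with $\phi_j$ in position $j$ and $-\phi_j$ in position $k$. Each pair has finite norm, since $1/M_k\le1/M_j$ there. It thus suffices to treat a pair $(\phi,-\phi)$ with

$$\phi\in L^2\big(T_j\cap T_k,\ (1/M_j+1/M_k)\,dt\big).$$

By density, we may take $\phi$ to be a $\min(f_j,f_k)$-bump. Then $\phi=[r\nu_j]$, where $r$ is bounded, has $\nu_j$-integral zero, and vanishes at the finitely many values that $\psi_j$ takes on flat pieces. Hence $\phi\circ\psi_j=[(r\circ\psi_j)\lambda_j]$, and likewise for $k$. The pair $(\varsigma_j\phi\circ\psi_j,\,-\varsigma_k\phi\circ\psi_k)$ belongs to $\mathcal E_0\cap\ker\mathsf S$. It differs from the required element only on flat pieces. ∎

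**Proof for Theorem 4.2.** Fix $V\in\mathcal V$, given by $s_0,s_1$ in (1).

*Step 1: balancing the masses.* Put $\zeta_j=\sqrt N(|\hat\mu_j|-|\mu_j|)$. These variables have bounded second moments and sum to zero within each group. Choose a spanning tree of the overlap graph of group $a$. For an edge $jk$, let $\tau_{jk}$ be $\nu_j\wedge\nu_k$ normalized to have mass one.

The numbers $\zeta_j-\int s_a\,d\nu_j$ sum to zero over the tree. Hence there are edge values $x_{jk}=-x_{kj}$, affine in $\zeta$, with $\sum_kx_{jk}=\zeta_j-\int s_a\,d\nu_j$. The bounded functions

$$s_j^N=s_a+\sum_kx_{jk}\frac{d\tau_{jk}}{d\nu_j}$$

satisfy $\int s_j^Nd\nu_j=\zeta_j$. Summing over group $a$ gives $\sum_js_j^N\nu_j=s_a\,h_\#\mathbb P_a$.

*Step 2: tightness.* Define

$$
\begin{aligned}
\Phi_j^N&=\sqrt N[\hat\lambda_j-\lambda_j]-[(s_j^N\circ\psi_j)\lambda_j]\\
&=\sqrt N\big([\hat\lambda_j]-|\hat\mu_j|G_j\big)-\big[(s_j^N\circ\psi_j-\zeta_j/|\mu_j|)\lambda_j\big].
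\end{aligned}
$$

The first term of the last line is $\sqrt N/n_a$ times a sum of $n_a$ centered i.i.d. elements. By (S3), they have a finite second moment for $\|\cdot\|_{g_j}$. This term is therefore tight by the central limit theorem in Hilbert space. The second term is an affine function of $\zeta$ with values in the same space. So $\Phi_j^N$ is tight for $\|\cdot\|_{g_j}$ and has a finite second moment.

Each $\Phi_j^N$ is the cumulative function of a measure of mass zero on $I_j$. Pushing these measures forward by $\psi_j$ and summing with signs gives

$$\mathsf S\Phi^N=\mathbb G_N-V\quad\text{a.e. on }\mathbb R. \tag{9}$$

With $V=0$, this yields $\mathbb E\|\mathbb G_N\|_{\mathbb H}^2<\infty$. Since $\mathbb E\,\mathbb G_N^2=\sum_aF_a(1-F_a)/\hat p_a$, it follows that $J<\infty$. The central limit theorem in $\mathbb H$ then gives $\mathbb G_N\xrightarrow{d}\mathbb G$.

*Step 3: a fair distribution.* Let $V$ be feasible, and fix $R=([r_j\lambda_j])_j\in\mathcal E_0\cap\ker\mathsf S$. Apply Lemma A.3 to the targets

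$$\lambda_{j,N}=\big(1+N^{-1/2}(s_j^N\circ\psi_j+r_j)\big)\lambda_j .$$

They have mass $|\hat\mu_j|$, and $\sqrt N[\hat\lambda_j-\lambda_{j,N}]=\Phi_j^N-R_j$.

For each coupled pair $(z,u)$, move $z$ to a measurably chosen nearest point of $h^{-1}(\psi_j(u))$. The resulting law $\mathbb Q$ satisfies

$$\Delta^{\mathbb Q}=\Delta+N^{-1/2}(V+\mathsf SR)=\Delta+N^{-1/2}V$$

almost everywhere. The two outer expressions are right-continuous, so they agree everywhere. Thus $\mathbb Q$ is fair for large $N$, and

$$N\mathcal T\le\|\Phi^N-R\|_{\mathcal E}^2+o_P(1).$$

Optimize over $R$ using Lemmas A.1 and A.4. By (8) and (9), we obtain $N\mathcal T\le\|\mathbb G_N-V\|_{\mathbb H}^2+o_P(1)$. A second use of Lemma A.1, over feasible $V$, proves the first inequality of the theorem. The second holds because $0\in\mathcal K$. ∎

For the lower bound, call a bounded Borel function $\gamma$ *admissible* if it vanishes outside a compact set that is null for the singular part of $\mathcal M$. By inner regularity, there is an increasing sequence of such compact sets $K_l$ covering almost all of $\mathbb R$.

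**Lemma A.5 (Dual lower bound).** Suppose Assumption 1 holds. Let $\gamma$ be admissible, or let $\gamma$ be bounded and suppose Assumption 3 holds. If $\int\gamma(\Delta^{\mathbb Q}-\Delta)\le0$ for every fair $\mathbb Q$ of finite cost, then

$$N\mathcal T\ge2\int\gamma\,\mathbb G_N-\int\gamma^2M-o_P(1).$$

*Proof.* Let $\Gamma$ be a primitive of $\gamma$, and let $k=\Gamma\circ h$. In both cases,

$$|k(z+w)-k(z)|\le L_2(z)\|w\|+C\|w\|^2,\qquad \mathbb EL_2^2<\infty. \tag{10}$$

In the admissible case $\Gamma$ is bounded, and we can take $C=0$.

Also, $\Gamma'=\gamma$ at $\mathcal M$-almost every point. So for $\mathbb P$-almost every $z$, either $\nabla h(z)=0$ or $\Gamma'(h(z))=\gamma(h(z))$. As $\Gamma$ is Lipschitz, $\nabla k=\gamma(h)\nabla h$ in either case. Hence $\sum_ap_a^{-1}\mathbb E_a\|\nabla k\|_*^2=\int\gamma^2M$.

For a fair $\mathbb Q$ of finite cost, integration by parts gives

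$$\int\gamma\,\mathbb G_N\le\sqrt N\int\gamma(\hat\Delta-\Delta^{\mathbb Q})\le\sqrt N\sum_a\Big|\int k\,d(\mathbb Q_a-\hat{\mathbb P}_a)\Big|.$$

It follows that $2\int\gamma\,\mathbb G_N-N\mathcal T\le\sum_a\int\chi_{a,N}\,d\hat{\mathbb P}_a$, where

$$\chi_{a,N}(z)=\sup_w\big\{2\sqrt N\,|k(z+w/\sqrt N)-k(z)|-\hat p_a\|w\|^2\big\}.$$

For large $N$, (10) bounds the expression in braces by $2L_2\|w\|-p_a\|w\|^2/2$. Thus $0\le\chi_{a,N}\le2L_2^2/p_a$, and the supremum can be restricted to $\|w\|\le4L_2/p_a$. Differentiability and dominated convergence give $\chi_{a,N}\to\|\nabla k\|_*^2/p_a$ in $L^1(\mathbb P_a)$. Markov's inequality and the law of large numbers finish the proof. ∎

**Proof for Theorem 4.3.** In every case $\mathcal K$ is a closed convex cone. With $\mathcal K^\circ$ its polar,

$$\operatorname{dist}_{\mathbb H}^2(\Psi,\mathcal K)=\sup_{\phi\in\mathcal K^\circ}\big\{2\langle\phi,\Psi\rangle_{\mathbb H}-\|\phi\|_{\mathbb H}^2\big\}. \tag{11}$$

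For $\phi=\gamma M$, the expression in braces is $2\int\gamma\Psi-\int\gamma^2M$. It suffices to show that functions $\gamma M$, with $\gamma$ as in Lemma A.5, are dense in $\mathcal K^\circ$. Lemma A.1, applied to $-N\mathcal T$, then gives the reverse of the first inequality in Theorem 4.2. We note that $\mathcal V$ contains all $f_j$-bumps on every $T_j$, and so is dense in $\mathbb H$.

*Cases (a) and (b).* Let $E_\pm=\{\Delta=\pm\varepsilon\}$. We claim that

$$\mathcal K^\circ=\{\phi\in\mathbb H:\ \phi\le0\text{ a.e. off }E_+,\quad\phi\ge0\text{ a.e. off }E_-\}. \tag{12}$$

A feasible $V$ is nonpositive on $E_+$ and nonnegative on $E_-$. This shows that the right side is contained in $\mathcal K^\circ$. Conversely, let $\phi\in\mathcal K^\circ$, and let $t\in T_j\setminus E_+$ be a continuity point of $\Delta$. Every nonnegative $f_j$-bump supported near $t$ is feasible, and $\phi/M$ is locally integrable on $T_j$. Hence $\phi\le0$ almost everywhere near $t$. The argument for $E_-$ is symmetric. Since $\Delta$ has countably many discontinuities, (12) follows.

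For $\phi\in\mathcal K^\circ$, the functions $\gamma_l=(\phi/M)\mathbf 1_{K_l\cap\{|\phi|\le lM\}}$ are admissible, and $\gamma_lM\to\phi$ in $\mathbb H$. By (12), $\gamma_l(\Delta^{\mathbb Q}-\Delta)\le0$ almost everywhere for every fair $\mathbb Q$. This proves the required density. Maximizing pointwise in (11) gives the formula in (b). For $\varepsilon=0$, we have $E_+=E_-=\mathbb R$, and $\mathbb G$ has the law of $B\circ F/\sqrt{p_0p_1}$. This gives (a).

*Case (c).* Since $\int M<\infty$, the space $\mathbb H$ embeds continuously and densely in $L^1(\{M>0\})$. Thus $q(V)=D(\Delta+V)$ is convex and continuous on $\mathbb H$. Approximating $-\Delta$ in $L^1$ shows that $q<\varepsilon$ somewhere.

The convex set $\{q\le\varepsilon\}$ therefore has nonempty interior, and its intersection with $\mathcal V$ is dense in it. So $\mathcal K^\circ$ is its normal cone at zero. This cone is $\{0\}$ if $q(0)<\varepsilon$, and $\mathbb R_+\partial q(0)$ if $q(0)=\varepsilon$.

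By the subdifferential chain rule, $\partial q(0)$ consists of the functions $\gamma M$ with $\gamma\in\partial D(\Delta)\subset L^\infty$. When $q(0)=\varepsilon$, each such $\gamma$ satisfies $\int\gamma(\Delta^{\mathbb Q}-\Delta)\le D(\Delta^{\mathbb Q})-\varepsilon\le0$ for fair $\mathbb Q$, as required.

*Case (d).* The feasible functions form the kernel in $\mathcal V$ of the continuous functional $\int V=\langle V,M\rangle_{\mathbb H}$. By density, $\mathcal K=M^\perp$ and $\mathcal K^\circ=\mathbb RM$. Lemma A.5 applies to constant $\gamma$. Finally, $\operatorname{Var}\int\mathbb G=\sum_ap_a^{-1}\operatorname{Var}(S\mid A=a)$. ∎

**Proof for Corollary 4.4.** At each point, the subsampling distribution function is a U-statistic of variance at most $N'/N$. Its mean is the distribution function of the rescaled statistic at sample size $N'$. The limit in (2) is the squared norm of a nonzero centered Gaussian element, so its distribution function is continuous and strictly increasing on $(0,\infty)$. The subsampling quantile is therefore consistent under $\mathcal H_0$.

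If $\Delta\ne0$, choose an admissible $\gamma$ with $\int\gamma\Delta\ne0$. By (10) with $C=0$ and Cauchy–Schwarz, $|\int\gamma\hat\Delta|\le O_P(1)\,\mathcal T^{1/2}$. So $\mathcal T$ is bounded away from zero in probability. Moving every observation to the origin gives a fair law, so the average subsample statistic is at most $N^{-1}\sum_i\|Z_i\|^2$. By Markov's inequality, the critical value is $O_P(N')=o_P(N)$. ∎

The proof for Theorem 5.1 uses the following facts.

- **(F1)** Let $h$ be continuous and subanalytic. Near each $z_0$, there are $\kappa>0$ and $\vartheta\in[0,1)$ such that every limiting subgradient at a point $z$ with $h(z)\ne h(z_0)$ has norm at least $\kappa|h(z)-h(z_0)|^\vartheta$. At critical points, this is Theorem 3.1 of Bolte, Daniilidis and Lewis (2007). Elsewhere it follows from closedness of the subdifferential.
- **(F2)** The volumes of the members of a bounded subanalytic family form a function definable in $\mathbb R_{\mathrm{an,exp}}$ (Comte, Lion and Rolin, 2000). This structure is o-minimal (van den Dries and Miller, 1994).
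- **(F3)** In an o-minimal structure, definable functions of one variable are piecewise $C^1$ and have one-sided limits in $[-\infty,\infty]$. Finitely many definable sets admit a common cell decomposition (van den Dries, 1998). Bounded subanalytic sets are definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$, and continuous subanalytic functions of one variable have convergent one-sided Puiseux expansions.

**Proof for Theorem 5.1.** Assumption 1 follows from bounded support and Rademacher's theorem. For Assumption 2, fix a group with domain $\Omega$. Equivalent norms give the same strands, so we use the Euclidean norm.

*Step 1: a change of scale.* Apply (F1) to $h$ and $-h$, and cover the closed 1-neighborhood of $\Omega$ by finitely many of the resulting neighborhoods. We obtain a finite set $\mathcal C\subset\mathbb R$, a constant $\kappa>0$ and a rational $\vartheta\in(0,1)$. On the 1-neighborhood, all limiting subgradients of $\pm h$ have norm at least $\kappa\operatorname{dist}(h,\mathcal C)^\vartheta$. Enlarging $\mathcal C$ preserves this bound.

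Add to $\mathcal C$ the minimum and maximum of $h$ on $\overline\Omega$. Between these values, $t\mapsto\operatorname{vol}\{z\in\Omega:h(z)\le t\}$ is strictly increasing, since $\Omega$ is open and connected. By (F2) and (F3), it is $C^1$ with positive derivative outside a finite set. Add that set to $\mathcal C$ as well. Define the increasing semialgebraic homeomorphism

$$\varphi(t)=\kappa^{-1}\int_0^t\operatorname{dist}(s,\mathcal C)^{-\vartheta}\,ds .$$

Let $O\subset h(\Omega)$ be a component of $\mathbb R\setminus\mathcal C$. For $z\in\Omega$ with $h(z)\in O$, and for $t\in O$, we claim that

$$\rho(z,t)\le2\max(1,\operatorname{diam}\Omega)\,\delta,\qquad \delta=|\varphi(h(z))-\varphi(t)|. \tag{13}$$

This is the usual passage from a gradient inequality to a distance bound (see Bolte et al., 2010). If $2\delta\ge1$, then (13) holds because $t\in h(\Omega)$. Otherwise, suppose $t<h(z)$, and let $w$ minimize

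$$\max\{\varphi(h(w))-\varphi(t),0\}+\tfrac12\|w-z\|.$$

Comparison with $z$ gives $\|w-z\|\le2\delta<1$ and $h(w)\le h(z)$. If $h(w)>t$, optimality gives a limiting subgradient of $h$ at $w$ with norm at most $1/(2\varphi'(h(w)))$. This contradicts the bound above. So $h(w)\le t$, and the segment from $z$ to $w$ meets the level $t$. For $t>h(z)$, apply the same argument to $-h$.

*Step 2: layers are strands.* A *layer* is a set $\Omega\cap h^{-1}(O)$ of positive volume, where $O$ is a point of $\mathcal C$ or a component of its complement. Let $\mu$ have a density between two positive constants on one layer, and zero elsewhere.

If $O$ is a point, take $\psi$ constant, and take $U$ to be the probability integral transform of the first coordinate. Then $\mu$ is a strand.

If $O$ is an interval, take $I=\varphi(O)$, $U=\varphi\circ h$ and $\psi=\varphi^{-1}$. Then (S1) holds, and (13) gives (S2). For (S3), let $H(u)$ be the volume of the part of the layer where $U\le u$. This function is definable and $C^1$, with $H'>0$ on the bounded interval $I$.

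At the left endpoint, $H\to0$, so $H'/H$ is not integrable there. By (F3) this ratio has a limit, which must be infinite. Hence $H/H'$ is bounded near that endpoint. Since $G$ and $g$ are comparable to $H$ and $H'$, the ratio $G/g$ is also bounded there. The same argument bounds $(1-G)/g$ near the right endpoint. This proves (S3).

*Step 3: bridges between layers.* Split the layers into two nonempty classes. We construct a strand with bounded density that charges a layer of each class.

The interiors of the layers are nonempty and have dense union in $\Omega$. By connectedness, some ball in $\Omega$ meets interiors from both classes. In suitable orthonormal coordinates $(z',z_m)$, this ball contains a thin box whose bottom part lies in a layer of one class and whose top part lies in a layer of the other.

Take a cell decomposition compatible with this box and all the sets $\Omega\cap h^{-1}(O)$. Over an open base cell, the box is cut into finitely many open bands, each contained in one layer. Two consecutive bands belong to different classes. Let $z_m=\zeta(z')$ be the graph between them, and put $\tau=z_m-\zeta(z')$. When $m=1$, the base is a point, to which we give measure one.

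By continuity, $h$ equals a constant $c\in\mathcal C$ on this graph, namely the common endpoint of the ranges of the two layers. On each side, $h-c$ has a constant sign in $\{-,0,+\}$, and the two signs differ.

On a side where $h=c$, put $U=\tau$. On a side where $h\neq c$, the Puiseux expansion along the vertical line through $z'$ begins with $|h-c|\sim b|\tau|^q$, for some $b>0$ and rational $q>0$. There, put $U=\operatorname{sign}(\tau)|h-c|^{1/q}$. In both cases, $\partial U/\partial\tau$ has a finite positive one-sided limit at $\tau=0$.

There are countably many choices of exponents. Hence there are an integer $\Lambda$ and a measurable set of $z'$ of positive measure on which:

- the exponent on each side is constant;
- the segment $|\tau|<1/\Lambda$ stays within the two bands and the graph;
- $1/\Lambda\le\partial U/\partial\tau\le\Lambda$ for $0<|\tau|<1/\Lambda$.

Let $\mu$ be Lebesgue measure on the part of these segments where $|U|<\Lambda^{-2}$. The density of $U$ is bounded above and below on $I=(-\Lambda^{-2},\Lambda^{-2})$, which gives (S3). Moreover, $h=\psi(U)$, where on each side $\psi(u)$ equals $c$ or $c\pm|u|^q$. The signs differ, so $\psi$ is monotone, and (S1) holds after replacing $U$ by $-U$ if necessary. Moving along the segment gives (S2). We call this strand a bridge.

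*Step 4: the decomposition.* Choose one bridge for each of the finitely many splits. Scale the bridges so that their total density is at most half the lower bound on the density of $\mathbb P_a$. By Step 2, the remainder of $\mathbb P_a$ is a sum of strands, one on each layer. A bridge overlaps the strands of both layers that it charges. Every split is crossed by a bridge, so the overlap graph is connected. ∎

We prove Theorem 6.1 next, since Theorem 5.2 depends on it.

**Proof for Theorem 6.1.** Consider the countable family of admissible functions obtained by multiplying rational step functions by some $\mathbf 1_{K_l}$. Lemma A.5 applies to each of them. For any finite subfamily, the resulting lower bounds converge jointly in distribution to $2\int\gamma\,\mathbb G-\int\gamma^2M$.

The paths of $\mathbb G$ are bounded and $M$ is integrable. By bounded approximation and truncation, the supremum over the whole family is therefore $\int\mathbb G^2/M$. It remains to show that this integral is almost surely infinite.

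Suppose it is at most $r<\infty$ on an event $E$ of positive probability. There is $c>0$ such that every centered Gaussian variable $W$ satisfies $\mathbb E[W^2\mathbf 1_E]\ge c\operatorname{Var}W$. Tonelli's theorem gives $r\ge cJ=\infty$, a contradiction. ∎

**Proof for Theorem 5.2.** Assumption 1 holds because $h$ is Lipschitz. As in (3), the bound on $\rho$ gives $\|\nabla h\|_*\ge1/\Lambda$ at every point of differentiability. Hence $M$ lies between two positive multiples of $f$, and $J<\infty$ exactly when $\int F(1-F)/f<\infty$.

In that case, each $\mathbb P_a$ is a single strand: take $U=h$, $\psi(u)=u$, and $I$ the smallest interval carrying the law of $S$. Theorem 4.3(a) then applies. Otherwise, Theorem 6.1 applies. ∎

**Proof for Theorem 6.2.** Choose $\delta\in(0,1/4)$ with $(1-4\delta)^m=0.9$. Let $\chi:\mathbb R^m\to[0,1]$ be smooth, positive exactly on $(0,1)^m$, and equal to one on $[\delta,1-\delta]^m$. Call $[2\delta,1-2\delta]^m$ the *core* of the unit cube, and define the cores of other cubes by scaling. Fix disjoint closed cubes $D_k\subset(0,1)^m$ with volumes $\omega_k$.

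*Construction.* At stage $k$, divide $D_k$ into congruent small cubes of side $\ell_k$, and set $N_k=\lfloor\ell_k^{-m}/10\rfloor$. Let $\Sigma_k$ be the union of $\partial D_k$ and the boundaries of all earlier small cubes. Choose $\ell_k$ small enough that

$$N_k>N_{k-1},\qquad N_k\omega_k\ge k,\qquad \eta_{N_k}\le\omega_k/k,$$

and that the $2\ell_k$-neighborhood of $\Sigma_k$ has volume at most $0.1\,\omega_k$.

On the small cubes, place rescaled copies of $\chi$ with distinct heights in $(\epsilon_k/2,\epsilon_k)$. Choose $\epsilon_k\le\epsilon_{k-1}/2$ small enough that their sum has $C^k$-norm at most $2^{-k}$. Require also that, within the earlier small cubes, the function is at most $\epsilon_k$ only within distance $\ell_k$ of $\Sigma_k$. The sum over all stages is a compactly supported $C^\infty$ function $h=\mathcal R$.

*Lower bound.* Take $N=N_k$. Call a small cube of stage $k$ *vacant* if it contains no observation from group 1, and let $H$ be the set of heights of the vacant cubes. With probability tending to one, at least $90\%$ of the cubes are vacant. By independence and Chebyshev's inequality, their cores then carry $\hat{\mathbb P}_0$-mass at least $0.8\,\omega_k$, with probability tending to one. This mass stays in $h^{-1}(H)$ unless it moves farther than $\delta\ell_k$.

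An observation from group 1 within distance $\delta\ell_k$ of $h^{-1}(H)$ cannot lie in a core of stage $k$, because the heights are distinct. It therefore lies in the rest of $D_k$ or within $2\ell_k$ of $\Sigma_k$. These sets have total volume at most $0.2\,\omega_k$. With probability tending to one, their $\hat{\mathbb P}_1$-mass is at most $0.3\,\omega_k$.

A fair law gives $h^{-1}(H)$ equal mass in both groups. So the fractions of the two groups that move farther than $\delta\ell_k$ sum to at least $\omega_k/2$. For a constant $c>0$, with probability tending to one,

$$\mathcal T\ge\tfrac12\min(\hat p_0,\hat p_1)\,\omega_k\delta^2\ell_k^2\ge c\,k\,\eta_{N_k}N_k^{-2/m}.$$

*Finiteness of $J$.* Let $f$ be the density of the absolutely continuous part of $F$, and let $P(t)$ be the area of $\{h=t\}$ in the open unit cube. For almost every $t$, the coarea formula and Cauchy–Schwarz give $M(t)f(t)\ge P(t)^2$. The relative isoperimetric inequality in the cube gives $P\ge c_m\{F(1-F)\}^{1-1/m}$ almost everywhere. Therefore

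$$J\le C\int\{F(1-F)\}^{2/m-1}f\,dt\le C\int_0^1\{s(1-s)\}^{2/m-1}\,ds<\infty .\qquad\blacksquare$$
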